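# Exact and Efficient Dirichlet Confidence Bounds for Distortion Risk Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free confidence bounds for the conditional value-at-risk (CVaR) and other distortion risk functionals. For the mean, the $\alpha$-quantile of a padded Dirichlet sample was recently shown to be an exact and efficient bound. We prove that for CVaR its worst-case error is exactly $\alpha(1+\log(1/\alpha))$. For a certain spectral risk measure, its worst-case error is $1$ at every nominal level. We then give a modified bound that is valid for every Lipschitz distortion, sample size and distribution on $[0,1]$. It has optimal asymptotic width in the large-deviation regime and, under a mild regularity condition, in the fixed-level and moderate-deviation regimes. The main tool adapts the dominance argument that Chang and Tan introduced for risk-averse Thompson sampling.

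## 1 Introduction

Suppose that a learner observes $n$ independent rewards from an unknown distribution $\nu$ on $[0,1]$, such as the scores of a trained model on a calibration set. Before deployment, the learner must certify a lower bound on a risk functional $\rho(\nu)$, for example the average of the worst five percent of outcomes. The certificate may fail with probability at most $\alpha$. Any slack in it leads to safe models being rejected.

The available methods are of two kinds. Confidence bands and concentration inequalities hold for every $n$ but are too wide, even asymptotically. Normal approximations have the right width but no finite-sample guarantee. For the mean, a quantile of a Dirichlet average has both properties. We determine what that construction guarantees for CVaR, and we obtain both properties for Lipschitz distortion risk functionals.

### 1.1 Related Work

Riou and Honda (2020) and Baudry et al. (2021) analysed Dirichlet sampling in bandits under the mean and CVaR. Chang and Tan (2022) treated continuous and *dominant* functionals. They bound a Dirichlet tail from above by compactness, and from below by inscribing an orthant in a level set. Monotonicity or convexity supplies the orthant. Chang (2026) extended the regret analysis. These papers do not study coverage.

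Gaffke (2005) and Learned-Miller and Thomas (2020) proposed the Dirichlet bound for the mean, and Vlassis and Thomas (2026) proved it valid. Ming et al. (2026) showed that it has optimal width in the three regimes considered here. Romano and Wolf (2000) had earlier combined validity with fixed-level efficiency for the mean.

Tindemans and Strbac (2017) proposed padded Dirichlet intervals for monotone risk measures on Bayesian grounds. Posterior and bootstrap inference can fail at nondifferentiable points (Fang and Santos 2019; Kitagawa et al. 2020). Our contribution on this point is the exact size of the failure for CVaR, with an upper bound at every $n$.

Thomas and Learned-Miller (2019) and Snell et al. (2023) obtained finite-sample risk bounds from confidence bands. Chen et al. (2025) avoided their conservativeness using L-statistics, with an asymptotic guarantee. Agrawal, Koolen and Juneja (2021) proved relative-entropy inequalities for CVaR that are time-uniform and carry a polynomial factor in $n$. Van Parys, Mohajerin Esfahani and Kuhn (2021) established the large-deviation optimality of relative-entropy balls.

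For convex distortions, one can also fit a tangent on held-out data and apply a bound for the mean. This can recover the normal width, but it needs convexity and a sample split. Our construction needs neither. We know of no earlier bound for CVaR or general distortions that was shown to be valid and optimal in all three regimes.

### 1.2 Contributions

- We prove a Dirichlet tail lower bound by inscribing an orthant in quantile coordinates. Its factors are conditional p-values, and their number depends on the functional alone (Lemma 3).
- We find the exact worst-case error of the Dirichlet bound for CVaR (Theorem 2). We deduce a relative-entropy inequality with no factor depending on $n$ (Corollary 1). We also show that adjusting the level cannot repair the bound for all spectral measures (Theorem 3).
- We give a bound that is valid for all Lipschitz distortions and attains the three lower bounds of Theorem 1 (Theorem 4).

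### 1.3 Preliminaries

Let $\mathcal P$ be the set of probability measures on $[0,1]$, which is compact in the weak topology. Write $\nu(f)=\int f\,d\nu$ and $S_\nu(t)=\nu((t,1])$. The nonincreasing quantile function is
$$Q_\nu(s)=\mathrm{Leb}\{t\in[0,1]:S_\nu(t)\ge s\}.$$

A *distortion* is a continuous nondecreasing map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines
$$\rho(\nu)=\rho_g(\nu)=\int_0^1 g(S_\nu(t))\,dt=\int_0^1Q_\nu\,dg .$$
Convex distortions give the risk-averse, or *spectral*, measures. For $\tau\in(0,1)$, the distortion $g(s)=(s-1+\tau)_+/\tau$ gives $\mathrm{CVaR}_\tau$, the mean of the worst $\tau$-fraction of rewards.

Let $X_1,\dots,X_n$ be i.i.d. from $\nu$, with empirical measure $\hat\nu$. Sort them as $x_1\ge\dots\ge x_n$, and put $x_0=1$, $x_{n+1}=0$. Independently, let $V_1<\dots<V_n$ be uniform order statistics, with $V_0=0$, $V_{n+1}=1$. The spacings $D_j=V_j-V_{j-1}$ have law $\mathrm{Dir}(1,\dots,1)$. The *Dirichlet sample* and its risk are
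$$\mathfrak D=\sum_{j=1}^{n+1}D_j\delta_{x_j},\qquad \rho(\mathfrak D)=\sum_{j=0}^n(x_j-x_{j+1})\,g(V_j). \tag{1}$$
This is the $\rho$-NPTS index of Chang and Tan, with the extra atom moved from $1$ to $0$.

We write $\mathbb P^*$ for probability over $V$ given the data, and $q_a(Y)=\inf\{r:\mathbb P^*(Y\le r)\ge a\}$. Our central quantity is
$$p=\mathbb P^*\big(\rho(\mathfrak D)\le\rho(\nu)\big).$$
A *p-value* is a variable $W\in[0,1]$ with $\mathbb P(W\le a)\le a$ for all $a\in[0,1]$. The product of $k$ independent uniform variables has distribution function
$$\Psi_k(a)=a\sum_{j=0}^{k-1}\frac{\log^j(1/a)}{j!},$$
as in Fisher's combination test.

We use the following result, restated as Theorem 2.1 in Ming et al. (2026).

**Theorem A** (Vlassis and Thomas 2026). *Let $Y_1,\dots,Y_n$ be independent nonnegative variables with means at most $\mu$, independent of $D$. Then $\mathbb P^*(\sum_{i\le n}D_iY_i\le\mu)$ is a p-value.*

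The cases $\mu=0$ and $n=0$ are trivial. We also use the DKW inequality (Massart 1990):
$$\mathbb P\big(\sup_t|S_{\hat\nu}(t)-S_\nu(t)|>\varepsilon\big)\le2e^{-2n\varepsilon^2}.$$

### 1.4 Paper Outline

Section 2 states the tail bounds. Sections 3 and 4 formulate the problem and give the limits on any valid method. Sections 5 and 6 present and analyse the two bounds, and Section 7 compares their constants. Complete proofs are in the supplementary material.

## 2 Piecewise Concave Risk Functionals

**Definition 1.** A distortion $g$ has *degree at most $k$* if there are $0=s_0<\dots<s_m=1$ such that $g$ is concave on every $[s_{l-1},s_l]$ and
$$(m-1)+\#\{l:g(s_l)>g(s_{l-1})\}\le k .$$

**Example 1.** Concave distortions, including that of the mean, have degree at most $1$. CVaR and trimmed means have degree at most $2$, since their distortions are first constant and then concave. A piecewise linear distortion with $d$ pieces has degree at most $2d-1$.

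### Tail Upper Bound

The following volume bound is standard; compare Gaffke (2005).

**Lemma 1.** *If $f:[0,1]\to[0,\infty)$ is positive at the observations, then*
$$\mathbb P^*(\mathfrak D(f)\le1)\le\prod_{i=1}^nf(X_i)^{-1}.$$

### Tail Lower Bound

Coverage requires that $p$ is rarely small, so it calls for a lower bound on a Dirichlet tail. Concavity lets us inscribe a half-space in the relevant level set.

**Lemma 2.** *If $g$ is concave, then $p$ is a p-value.*

Risk-averse distortions curve the other way. For them we use monotonicity to inscribe an orthant.

**Lemma 3.** *Suppose that $g$ has degree at most $k$. On an extension of the probability space there are $W_1,\dots,W_k$, each a p-value conditionally on its predecessors, such that*
$$p\ge W_1\cdots W_k .$$
*Consequently, $\mathbb P(p\le a)\le\Psi_k(a)$ for all $n$, $\nu$ and $a\in(0,1)$.*

The orthant of Chang and Tan has one coordinate for each support point. Ours has one for each cut and each nonconstant piece of $g$, so it applies to arbitrary distributions.

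## 3 Problem Formulation

A statistic $L$ is *valid at level $\alpha$* if
$$\mathbb P_\nu(L>\rho(\nu))\le\alpha\quad\text{for every }\nu\in\mathcal P .$$
We seek a valid bound whose width $\rho(\nu)-L$ is as small as possible. Upper bounds, and bounds for losses, follow on replacing $x$ by $1-x$ and $g(s)$ by $1-g(1-s)$.

When $g$ is $\Lambda$-Lipschitz, fix a Borel version $\gamma:[0,1]\to[0,\Lambda]$ of $g'$. With $S=S_\nu$, define the uncentred influence function, its variance and a modulus:
$$\varphi(x)=\int_0^x\gamma(S(t))\,dt,\qquad\sigma^2=\mathrm{Var}_\nu(\varphi),$$
$$\omega(\varepsilon)=\int_0^1\ \sup_{s\in[0,1]:\,|s-S(t)|\le\varepsilon}|\gamma(s)-\gamma(S(t))|\,dt .$$

**Definition 2.** The distribution $\nu$ is *regular* if $\sigma>0$ and $\omega(\varepsilon)\sqrt{\log(1/\varepsilon)}\to0$ as $\varepsilon\to0$.

**Example 2.** If $g'$ is Hölder continuous, every $\nu$ with $\sigma>0$ is regular. For CVaR,
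$$\omega(\varepsilon)\le\tau^{-1}\,\mathrm{Leb}\{t:|S(t)-1+\tau|\le\varepsilon\}.$$
This is $O(\varepsilon)$ if $\nu$ has a density bounded below near its $\tau$-quantile. It is eventually zero if the level $\tau$ falls strictly inside a jump of the distribution function.

## 4 Lower Bound

The following limits come from standard changes of measure. Let $\Phi$ be the standard normal distribution function, and put
$$z_\alpha=\Phi^{-1}(1-\alpha),\qquad\ell(c)=\inf\{\rho(\eta):\mathrm{KL}(\nu,\eta)\le c\}.$$

**Theorem 1.** *Let $g$ be Lipschitz, and let $L_n$ be valid at level $\alpha_n=e^{-h_n}$. Probabilities below are under $\nu$.*

*(a) If $\alpha_n=\alpha$ and $\nu$ is regular, then for every $t>0$,*
$$\limsup_n\mathbb P\big(\rho(\nu)-L_n\le t\sigma/\sqrt n\big)\le\Phi(t-z_\alpha).$$

*(b) If $h_n\to\infty$, $h_n/n\to0$ and $\nu$ is regular, then for every $\kappa\in(0,1)$,*
$$\mathbb P\big(\rho(\nu)-L_n\le\kappa\sigma\sqrt{2h_n/n}\big)\to0 .$$

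*(c) If $h_n/n\to c\in(0,\infty)$, then $\mathbb P(L_n>r)\to0$ for every $r>\ell(c)$.*

## 5 The $\rho$-DB and $\rho$-EDB Algorithms

### 5.1 $\rho$-Dirichlet Bound ($\rho$-DB)

At nominal level $a$, return
$$B_a=q_a(\rho(\mathfrak D)).$$
For the mean this is Gaffke's bound. By right-continuity, it fails exactly on the event
$$\{B_a>\rho(\nu)\}=\{p<a\}. \tag{2}$$

### 5.2 $\rho$-Envelope Dirichlet Bound ($\rho$-EDB)

The second algorithm replaces $g$ in each term of (1) by the lower envelope of its statistically plausible tangents. These envelopes are concave, so the half-space argument becomes available again. Restricting a nuisance parameter to a preliminary confidence set is the device of Berger and Boos (1994).

**Algorithm ($\rho$-EDB).** The input is the sample, a $\Lambda$-Lipschitz distortion $g$ and a level $\alpha\in(0,1)$.

1. Set $\beta=\alpha/(n+3)$ and $\varepsilon=\sqrt{\log(2/\beta)/(2n)}$.
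2. For $j=0,\dots,n$, define
$$g_j(v)=\inf\{g(s)+\gamma(s)(v-s):s\in[0,1],\ |s-j/n|\le\varepsilon\}.$$
3. Set $T=\sum_{j=0}^n(x_j-x_{j+1})g_j(V_j)$ and $L^{(1)}=q_{\alpha-2\beta}(T)$.
4. Set $d=\lceil\sqrt{\log(1/\beta)}\,\rceil$, $a=\exp\{-(\sqrt{2d}+\sqrt{\log(1/\beta)})^2\}$ and $L^{(2)}=B_a-2\Lambda/d$.
5. Return $L=\max\{L^{(1)},L^{(2)}\}$.

If $g$ is convex and $\gamma$ is a subgradient, the infimum in step 2 is attained at an endpoint. Given the envelopes, a draw of $T$ takes $O(n)$ evaluations. Step 4 is needed only for exponentially small $\alpha$.

## 6 Coverage and Width Analysis

Define the worst-case error of $\rho$-DB by
$$\mathrm{err}_n(a)=\sup_{\nu\in\mathcal P}\mathbb P_\nu(B_a>\rho(\nu)).$$

**Theorem 2.** *Let $a\in(0,1)$.*

*(a) If $g$ has degree at most $k$, then $\mathrm{err}_n(a)\le\Psi_k(a)$ for every $n$.*

*(b) If $g$ is convex and vanishes on a nontrivial interval, then $\liminf_n\mathrm{err}_n(a)\ge\Psi_2(a)$.*

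*In particular, for $\mathrm{CVaR}_\tau$ with any $\tau\in(0,1)$,*
$$\sup_n\mathrm{err}_n(a)=\lim_{n\to\infty}\mathrm{err}_n(a)=a\big(1+\log(1/a)\big).$$

Thus $\Psi_2^{-1}(\alpha)$ is the largest nominal level at which $\rho$-DB is a level-$\alpha$ bound for CVaR for all $n$.

Let $\mathcal K_{\inf}(\mu,r)=\inf\{\mathrm{KL}(\mu,\eta):\rho(\eta)\le r\}$.

**Corollary 1.** *If $g$ is convex and has degree at most $k$, then for all $n$, $\nu$ and $u>0$,*
$$\mathbb P\big(n\,\mathcal K_{\inf}(\hat\nu,\rho(\nu))\ge u\big)\le\Psi_k(e^{-u}).$$
*For CVaR the right-hand side is $(1+u)e^{-u}$.*

For general spectral measures, lowering the nominal level is not enough.

**Theorem 3.** *There is a convex Lipschitz distortion for which $\mathrm{err}_n(a)\to1$ for every $a\in(0,1)$.*

The envelope removes this obstruction at no first-order cost.

**Theorem 4.** *Let $g$ be any Lipschitz distortion. The output $L$ of $\rho$-EDB is valid at level $\alpha$ for every $n$ and $\alpha$. Under the respective hypotheses of Theorem 1, it satisfies:*

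*(a) $\mathbb P(\rho(\nu)-L\le t\sigma/\sqrt n)\to\Phi(t-z_\alpha)$ for every $t>0$;*

*(b) $(\rho(\nu)-L)/(\sigma\sqrt{2h_n/n})\to1$ in probability;*

*(c) $L\to\ell(c)$ in probability.*

*Proof outline for Theorem 4.* Consider Gaffke's bound for the unknown influence function,
$$G_b=q_b(T_\nu),\qquad T_\nu=\rho(\nu)+\mathfrak D(\varphi)-\nu(\varphi).$$
Lemma 4 below places $L^{(1)}$ between two such oracle bounds. This controls its error and gives (a) and (b). Theorem 2(a), applied to an interpolant of $g$, controls the error of $L^{(2)}$. Lemma 1 and compactness give (c). ∎

**Lemma 4.** *On the event $\mathcal E=\{\sup_t|S_{\hat\nu}(t)-S_\nu(t)|\le\varepsilon\}$, which has probability at least $1-\beta$,*
$$G_{\alpha-3\beta}-4\varepsilon\,\omega(2\varepsilon)\le L^{(1)}\le G_{\alpha-2\beta}.$$

**Remark 1.** If $\omega(u)\le Cu$ for all $u$, then $L^{(1)}$ is at most $4C\log(2(n+3)/\alpha)/n$ below the oracle bound at level $\alpha n/(n+3)$ on $\mathcal E$.

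**Remark 2.** Simulation need not affect validity. Take $J$ draws of $T$ and replace $L^{(1)}$ by the $i$-th smallest, where $i=\lfloor(\alpha-2\beta)(J+1)\rfloor\ge1$. On $\mathcal E$ we have $T\le T_\nu$, so a failure requires fewer than $i$ draws of $T_\nu$ to be at most $\rho(\nu)$. By Theorem A, this has probability at most $\int_0^1\mathbb P(\mathrm{Bin}(J,u)<i)\,du=i/(J+1)$.

## 7 Numerical Illustration

The figures here come from formulas, not simulations. At nominal level $0.05$, the worst-case error of $\rho$-DB for CVaR is $0.1998$. A true level of $0.05$ requires nominal level $0.0087$.

Now let $\nu$ be uniform and $\tau=\alpha=0.05$, so that $\sigma^2=\tau/3-\tau^2/4$. The one-sided DKW bound lies asymptotically $1.224/\sqrt n$ below the empirical CVaR. The corresponding margin for $\rho$-EDB is $z_\alpha\sigma/\sqrt n=0.208/\sqrt n$.

## 8 Conclusion

The dominance argument controls coverage as well as regret. It gives the exact calibration of Dirichlet sampling for CVaR. Together with tangent envelopes, it gives valid and efficient bounds for Lipschitz distortions.

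We have not shown that $\Psi_k$ is sharp for $k>2$, or that the factor $\log n$ in Remark 1 is necessary. All our guarantees concern a fixed sample size.

## References

- Agrawal, S.; Koolen, W.; Juneja, S. 2021. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*.
- Baudry, D.; Gautron, R.; Kaufmann, E.; Maillard, O.-A. 2021. Optimal Thompson sampling strategies for support-aware CVaR bandits. *ICML*.
- Berger, R.; Boos, D. 1994. P values maximized over a confidence set for the nuisance parameter. *JASA*.
- Chang, J. Q. L. 2026. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191.
- Chang, J. Q. L.; Tan, V. Y. F. 2022. A unifying theory of Thompson sampling for continuous risk-averse bandits. *AAAI*.
- Chen, C.; Shen, J.; Deng, Z.; Lei, L. 2025. Conformal tail risk control for large language model alignment. *ICML*.
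- Fang, Z.; Santos, A. 2019. Inference on directionally differentiable functions. *Review of Economic Studies*.
- Gaffke, N. 2005. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*.
- Ganesh, A.; O'Connell, N. 2000. A large-deviation principle for Dirichlet posteriors. *Bernoulli*.
- Kitagawa, T.; Montiel Olea, J. L.; Payne, J.; Velez, A. 2020. Posterior distribution of nondifferentiable functions. *Journal of Econometrics*.
- Laurent, B.; Massart, P. 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*.
- Learned-Miller, E.; Thomas, P. 2020. A new confidence interval for the mean of a bounded random variable. Preprint.
- Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*.
- Ming, J.; Ramdas, A.; Shen, Y.; Wang, R.; Waudby-Smith, I. 2026. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
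- Riou, C.; Honda, J. 2020. Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*.
- Romano, J.; Wolf, M. 2000. Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*.
- Snell, J.; Zollo, T.; Deng, Z.; Pitassi, T.; Zemel, R. 2023. Quantile risk control. *ICLR*.
- Thomas, P.; Learned-Miller, E. 2019. Concentration inequalities for conditional value at risk. *ICML*.
- Tindemans, S.; Strbac, G. 2017. Robust estimation of risks from small samples. *Philosophical Transactions of the Royal Society A*.
- van der Vaart, A. 1998. *Asymptotic Statistics*. Cambridge University Press.
- Van Parys, B.; Mohajerin Esfahani, P.; Kuhn, D. 2021. From data to decisions: distributionally robust optimization is optimal. *Management Science*.
- Vlassis, N.; Thomas, P. 2026. An exact distribution-free test for means of nonnegative random variables. Preprint.

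---

# Supplementary Material

Throughout, $S=S_\nu$ and $Q=Q_\nu$. We realise the sample as $X_i=Q(U_i)$ with independent uniform variables $U_i$, so that $x_j=Q(U_{(j)})$. Put
$$N(s)=\#\{i:U_i\le s\},\qquad N'(s)=\#\{1\le j\le n:V_j\le s\}.$$
These two processes are independent and have the same law. For $t\in[x_{j+1},x_j)$ we have $S_{\hat\nu}(t)=j/n$ and $S_{\mathfrak D}(t)=V_j$.

## A Proofs of the Tail Bounds

**Proof of Lemma 1.** The vector $(D_1,\dots,D_n)$ has density at most $n!$. The event forces it into the simplex $\{y\ge0:\sum_{j\le n}y_jf(x_j)\le1\}$, whose volume is $1/(n!\prod_jf(x_j))$. ∎

**Proof of Lemma 2.** For $s\in(0,1]$, let $\gamma(s)$ be the left derivative of $g$, and put $\gamma(0)=0$. Concavity gives $0\le s\gamma(s)\le g(s)$. Hence $\varphi(x)=\int_0^x\gamma(S(t))\,dt$ is nonnegative, vanishes at $0$ and satisfies $\nu(\varphi)\le1$.

Almost surely, $S_{\mathfrak D}$ vanishes wherever $S$ does. Therefore
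$$g(S_{\mathfrak D})\le g(S)+\gamma(S)(S_{\mathfrak D}-S)$$
at every $t$. Integration gives $\rho(\mathfrak D)-\rho(\nu)\le\mathfrak D(\varphi)-\nu(\varphi)$. Thus $p\ge\mathbb P^*(\mathfrak D(\varphi)\le\nu(\varphi))$. The weights are exchangeable, so the right-hand side is a p-value by Theorem A. ∎

**Proof of Lemma 3.** Take the partition in Definition 1 and call $I_l=(s_{l-1},s_l]$ the $l$-th stratum. Write $N_l=N(s_l)$ and $N'_l=N'(s_l)$, and let $N,N'$ denote these count vectors. Define
$$Z_l=\int_{I_l}(Q_{\mathfrak D}-Q)\,dg,\qquad O=\{Z_l\le0\text{ for every }l\}.$$
Since $\sum_lZ_l=\rho(\mathfrak D)-\rho(\nu)$, we have $p\ge\mathbb P^*(O)$. Moreover, $Q_{\mathfrak D}=x_j$ on $(V_{j-1},V_j]$. Decreasing the vector $V$ therefore decreases $Q_{\mathfrak D}$ pointwise and preserves $O$.

*Step 1: reduction to equal counts.* Given $N'=c$, the vector $V$ can be generated by sorting $n$ independent points, the $j$-th of which is uniform on stratum $\min\{l:c_l\ge j\}$. Increasing $c$ coordinatewise moves each point to the same or an earlier stratum. Couple the points by their relative positions within strata. Sorting preserves the coordinatewise order, so $\mathbb P^*(O\mid N'=c)$ is nondecreasing in $c$. Hence
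$$p\ge\mathbb P^*(N'\ge N)\;\mathbb P^*(O\mid N'=N). \tag{3}$$

*Step 2: the counts.* The sequence $(N'_l)$ is a Markov chain. Given $N'_{l-1}=i$,
$$n-N'_l\sim\mathrm{Bin}\Big(n-i,\ \frac{1-s_l}{1-s_{l-1}}\Big).$$
So $H_l(i,j)=\mathbb P(N'_l\ge j\mid N'_{l-1}=i)$ is nondecreasing in $i$. Conditioning successively gives
$$\mathbb P^*(N'\ge N)\ge\prod_{l=1}^{m-1}P_l,\qquad P_l=H_l(N_{l-1},N_l). \tag{4}$$
The vector $N$ has the same law as $N'$. Thus $P_l$ is a p-value given $N_0,\dots,N_{l-1}$.

*Step 3: the strata.* If $g$ is constant on $I_l$, then $Z_l=0$. Otherwise define the concave distortion
$$\tilde g_l(u)=\frac{g(s_{l-1}+u(s_l-s_{l-1}))-g(s_{l-1})}{g(s_l)-g(s_{l-1})}.$$
Let $b_l=Q(s_l)$, and let $\nu_l\in\mathcal P$ be the law of $Q(U)-b_l$ for $U$ uniform on $I_l$. Given $N$, the values $x_j-b_l$ with $N_{l-1}<j\le N_l$ form a sorted i.i.d. sample from $\nu_l$. These samples are independent across strata.

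Given $N'=N$, the points of $V$ in different strata are independent uniform samples. On the successive spacings within $I_l$, the function $Q_{\mathfrak D}$ takes the values
$$x_{N_{l-1}+1},\ \dots,\ x_{N_l},\ x_{N_l+1}.$$
The last of these is at most $b_l$, because either $U_{(N_l+1)}>s_l$ or $N_l=n$. Raising it to $b_l$ shows that
$$Z_l\le\big(g(s_l)-g(s_{l-1})\big)\big(\rho_{\tilde g_l}(\mathfrak D_l)-\rho_{\tilde g_l}(\nu_l)\big),$$
where $\mathfrak D_l$ is the Dirichlet sample of the shifted observations in that stratum.

Let $K_l$ be the probability, over the weights of $\mathfrak D_l$, that $\rho_{\tilde g_l}(\mathfrak D_l)\le\rho_{\tilde g_l}(\nu_l)$. It equals $1$ for an empty stratum. Then
$$\mathbb P^*(O\mid N'=N)\ge\prod_{l:\,g(s_l)>g(s_{l-1})}K_l. \tag{5}$$
By Lemma 2, the $K_l$ are independent p-values given $N$.

*Step 4: combination.* List the $P_l$ and then the $K_l$, and pad with ones to obtain $W_1,\dots,W_k$. Equations (3)–(5) prove the first claim. For an independent uniform variable $U$,
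$$\mathbb P(W_1\cdots W_k\le a)\le\mathbb E\min\Big\{1,\frac a{W_1\cdots W_{k-1}}\Big\}=\mathbb P(W_1\cdots W_{k-1}U\le a).$$
Replacing the remaining factors in the same way gives $\Psi_k(a)$. ∎

## B Proof of Lower Bound

**Proof of Theorem 1.** For $\nu\ll\eta$, let $R_n=\sum_i\log(d\nu/d\eta)(X_i)$. Every event $A$ satisfies
$$\mathbb P_\nu(A)\le\mathbb P_\nu(R_n>u)+e^u\,\mathbb P_\eta(A). \tag{6}$$

For (a) and (b), put $\bar\varphi=\varphi-\nu(\varphi)$ and $d\eta_\theta=(1-\theta\bar\varphi)\,d\nu$ for small $\theta>0$. Since $\sup_t|S_{\eta_\theta}(t)-S(t)|\le\Lambda\theta$,
$$|\rho(\eta_\theta)-\rho(\nu)+\theta\sigma^2|\le\Lambda\theta\,\omega(\Lambda\theta)=o(\theta). \tag{7}$$
Under $\nu$, as $\theta\to0$ and $n\to\infty$,
$$R_n=\theta\sum_i\bar\varphi(X_i)+\tfrac12n\theta^2\sigma^2(1+o_P(1)). \tag{8}$$

(a) Take $t'>t$ and $\theta=t'/(\sigma\sqrt n)$. By (7), for large $n$ the event in (a) implies $L_n>\rho(\eta_\theta)$. It therefore has $\eta_\theta$-probability at most $\alpha$. By (8), $R_n\Rightarrow\mathcal N(t'^2/2,t'^2)$. The Neyman–Pearson lemma for this Gaussian limit (van der Vaart 1998, Chapter 15) bounds the limiting $\nu$-probability by $\Phi(t'-z_\alpha)$. Let $t'\downarrow t$.

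(b) Take $\kappa<\kappa'<1$ and $\theta=\kappa'\sqrt{2h_n/n}/\sigma$. Again the event has $\eta_\theta$-probability at most $e^{-h_n}$ for large $n$. By (8), $R_n/h_n\to\kappa'^2$ in probability. Apply (6) with $u=\kappa'h_n$.

(c) Choose $\eta$ with $\rho(\eta)<r$ and $\mathrm{KL}(\nu,\eta)\le c$. After mixing in a small amount of $\nu$, we may assume $\mathrm{KL}(\nu,\eta)<c'<c$ for some $c'$. Validity gives $\mathbb P_\eta(L_n>r)\le e^{-h_n}$. Apply (6) with $u=nc'$ and the law of large numbers. ∎

## C Proofs for $\rho$-DB

**Proof of Theorem 2.** Part (a) follows from (2) and Lemma 3.

For (b), let $s\in(0,1)$ be the largest zero of $g$. By convexity, $g$ is strictly increasing on $[s,1]$. Fix $s'\in(s,1)$ and $\delta\in(0,1)$. Let $\nu$ put masses $1-s'$, $s'-s$ and $s$ on the points $0$, $\delta$ and $1$. Then $\rho(\nu)=\delta g(s')$, and (1) gives
$$p=\mathbb P^*\Big(g(V_{N(s')})+\frac{1-\delta}{\delta}\,g(V_{N(s)})\le g(s')\Big).$$
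The counts do not depend on $\delta$. As $\delta\downarrow0$, the probability $p$ decreases to
$$p_0=\mathbb P^*\big(V_{N(s)}\le s,\ V_{N(s')}\le s'\big)=\mathbb P^*\big(N'(s)\ge N(s),\ N'(s')\ge N(s')\big).$$
By (2), $\mathrm{err}_n(a)\ge\mathbb P(p_0<a)$.

As $n\to\infty$, the standardised pair $(N(s),N(s'))$ converges in law to a Gaussian vector $Y$ with unit variances and correlation
$$\sqrt{\frac{s(1-s')}{s'(1-s)}}.$$
Its joint survival function converges uniformly to the continuous survival function $\bar F$ of $Y$. Hence $p_0\Rightarrow\bar F(Y)$, and the portmanteau theorem gives
$$\liminf_n\mathrm{err}_n(a)\ge\mathbb P(\bar F(Y)<a).$$
As $s'\uparrow1$ the correlation tends to zero, so $\bar F(Y)$ converges in law to a product of two independent uniform variables. A second application of the portmanteau theorem proves (b).

CVaR satisfies the hypothesis of (b), and that of (a) with $k=2$. ∎

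**Proof of Corollary 1.** Let $C$ be the set of distributions $\eta$ supported on $\{0,X_1,\dots,X_n\}$ with $\rho(\eta)\le\rho(\nu)$. It is nonempty, compact and convex, and $p=\mathbb P^*(\mathfrak D\in C)$.

Suppose first that $\mathrm{KL}(\hat\nu,\cdot)$ is infinite throughout $C$. By convexity, some observed point then has mass zero under every member of $C$, so $p=0$.

Otherwise, let $\eta_*$ minimise $\mathrm{KL}(\hat\nu,\cdot)$ over $C$. Put $f(x)=\hat\nu\{x\}/\eta_*\{x\}$ at observed points and $f=0$ elsewhere. Differentiating along the segment from $\eta_*$ to any $\eta\in C$ gives $\eta(f)\le1$. Lemma 1 then yields $p\le\exp(-n\,\mathrm{KL}(\hat\nu,\eta_*))$.

In both cases $p\le\exp(-n\,\mathcal K_{\inf}(\hat\nu,\rho(\nu)))$. Now apply Lemma 3. ∎

**Proof of Theorem 3.** Put $s_k=2^{-k^2}$ for $k\ge0$. Let $g$ have slope $Cs_k$ on $(s_{k+1},s_k)$, with $C$ chosen so that $g(1)=1$. Then $g$ is convex and Lipschitz. At $s_k$, the ratio of its left slope to its right slope is $r_k=s_k/s_{k-1}\to0$.

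Fix $d,m\ge1$, and let $k$ range over $m+1,\dots,m+d$. Put $v_k=\sqrt{s_k(1-s_k)}$. Choose $\nu$ so that $S=s_k$ on an interval of length $w_k$, where $w_k\propto1/(s_{k-1}v_k)$ and $\sum_kw_k=1$. Then
$$\rho(\mathfrak D)-\rho(\nu)=\sum_kw_k\big(g(V_{N(s_k)})-g(s_k)\big).$$
Let $\xi_k=\sqrt n\,(V_{N(s_k)}-s_k)/v_k$. For bounded $\xi$ and large $n$, this difference is a positive multiple of
$$H_m(\xi)=\sum_k\big((\xi_k)_+-r_k(-\xi_k)_+\big).$$

The standardised counts $(N(s_k)-ns_k)/(v_k\sqrt n)$ converge in law to a nondegenerate Gaussian vector $Y^m$ with unit variances. Along any sequence of counts whose standardisation tends to $y$, the joint central limit theorem for uniform order statistics gives $\xi\Rightarrow y+\tilde Y^m$. Here $\tilde Y^m$ is a copy of $Y^m$.

The function $H_m$ is strictly increasing in each coordinate, so its zero set is Lebesgue null. The extended continuous mapping theorem therefore gives
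$$p\Rightarrow f_m(Y^m),\qquad f_m(y)=\mathbb P\big(H_m(y+\tilde Y^m)\le0\big).$$

As $m\to\infty$, the covariance of $Y^m$ tends to the identity and $\max_kr_k\to0$. If $\xi^m\to\xi$, then $H_m(\xi^m)$ is eventually negative when all coordinates of $\xi$ are negative. It is eventually positive when some coordinate is positive. Hence $f_m(y^m)\to\prod_k\Phi(-y_k)$ whenever $y^m\to y$. It follows that $f_m(Y^m)$ converges in law to a product of $d$ independent uniform variables.

Two applications of the portmanteau theorem give $\liminf_n\mathrm{err}_n(a)\ge\Psi_d(a)$. Finally, $\Psi_d(a)\to1$ as $d\to\infty$. ∎

## D Proofs for $\rho$-EDB

**Proof of Lemma 4.** The DKW inequality gives $\mathbb P(\mathcal E)\ge1-\beta$. By Fubini's theorem,
$$T_\nu=\int_0^1\big[g(S)+\gamma(S)(S_{\mathfrak D}-S)\big]\,dt .$$
On $\mathcal E$, for $t\in[x_{j+1},x_j)$, the point $s=S(t)$ is feasible in the definition of $g_j$. Hence $T\le T_\nu$ for every $V$, which proves the upper inequality.

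Let $\mathcal E^*=\{\max_{j\le n}|V_j-j/n|\le\varepsilon\}$. The DKW inequality for $V$ gives $\mathbb P^*(\mathcal E^*)\ge1-\beta$. Work on $\mathcal E\cap\mathcal E^*$ and fix $t\in[x_{j+1},x_j)$. Every feasible $s$ is within $2\varepsilon$ of both $S=S(t)$ and $v=V_j$. Moreover,
$$\big[g(s)+\gamma(s)(v-s)\big]-\big[g(S)+\gamma(S)(v-S)\big]=\int_S^s(\gamma(u)-\gamma(S))\,du+(\gamma(s)-\gamma(S))(v-s).$$
The right-hand side is at least $-4\varepsilon\sup_{|u-S|\le2\varepsilon}|\gamma(u)-\gamma(S)|$. Taking the infimum over $s$ and integrating over $t$ gives $T\ge T_\nu-4\varepsilon\omega(2\varepsilon)$.

Thus, on $\mathcal E$ and for every $r$,
$$\mathbb P^*(T\le r)\le\mathbb P^*\big(T_\nu\le r+4\varepsilon\omega(2\varepsilon)\big)+\beta .$$
Taking $r=L^{(1)}$ proves the lower inequality. ∎

**Proof of Theorem 4.**

*Validity.* Since $\varphi\ge0$ and $\varphi(0)=0$, Theorem A gives $\mathbb P(G_b>\rho(\nu))\le b$. By Lemma 4,
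$$\mathbb P(L^{(1)}>\rho(\nu))\le(\alpha-2\beta)+\beta .$$

Let $\bar g$ be the piecewise linear interpolant of $g$ at the points $i/d$. It has degree at most $2d$, and $|\rho_{\bar g}-\rho_g|\le\Lambda/d$ on $\mathcal P$. Hence $L^{(2)}>\rho_g(\nu)$ implies $q_a(\rho_{\bar g}(\mathfrak D))>\rho_{\bar g}(\nu)$. By Theorem 2(a), this event has probability at most $\Psi_{2d}(a)$.

We have $\Psi_k(e^{-u})=\mathbb P(\chi^2_{2k}\ge2u)$. Laurent and Massart (2000) show that $\mathbb P(\chi^2_m\ge m+2\sqrt{mx}+2x)\le e^{-x}$ for $x>0$. With $m=4d$ and $x=\log(1/\beta)$, this gives $\Psi_{2d}(a)\le\beta$. The total error is therefore at most $\alpha$.

Theorem 1 now applies to $L$. It remains to bound $L$ from below in each regime.

*The remainder in cases (a) and (b).* We have $2n\varepsilon^2=h_n+\log(2n+6)$. When $h_n\ge\log n$, this gives $\varepsilon=O(\sqrt{h_n/n})$, and $\omega(2\varepsilon)\to0$. When $h_n<\log n$, it gives $\varepsilon=O(\sqrt{\log n/n})$, and regularity yields $\omega(2\varepsilon)=o(1/\sqrt{\log n})$. In either situation $\varepsilon\omega(2\varepsilon)=o(\sqrt{h_n/n})$.

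By Lemma 4, with probability tending to one,
$$L-\rho(\nu)\ge(\hat\nu-\nu)(\varphi)+q_{\alpha-3\beta}(\Delta)-o\big(\sqrt{h_n/n}\big), \tag{9}$$
where $\Delta=\mathfrak D(\varphi)-\hat\nu(\varphi)$ and $\alpha-3\beta=\alpha n/(n+3)$.

Put $y_j=\varphi(x_j)-\hat\nu(\varphi)$ for $1\le j\le n+1$. Given the data, $\Delta$ has the law of $\sum_jy_jE_j/\sum_jE_j$, where the $E_j$ are independent standard exponential variables. Also $|y_j|\le\Lambda$, $|\sum_jy_j|\le\Lambda$, and $n^{-1}\sum_jy_j^2\to\sigma^2$ almost surely.

*Case (a).* Lindeberg's theorem gives $\sqrt n\,\Delta\Rightarrow\mathcal N(0,\sigma^2)$ for almost every data sequence. Hence $\sqrt n\,q_{\alpha-3\beta}(\Delta)\to-z_\alpha\sigma$. The central limit theorem and (9) give
$$\liminf_n\mathbb P\big(\rho(\nu)-L\le t\sigma/\sqrt n\big)\ge\Phi(t-z_\alpha).$$

*Case (b).* Fix $\kappa>1$, and put $r=\kappa\sigma\sqrt{2h_n/n}$ and $\lambda=r/\sigma^2\to0$. Almost surely, for large $n$, Markov's inequality and a second-order expansion of the logarithm give
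$$\mathbb P^*(\Delta\le-r)\le\prod_j\big(1+\lambda(y_j+r)\big)^{-1}=\exp\big\{-\kappa^2h_n(1+o(1))\big\}.$$
This is eventually smaller than $\alpha-3\beta$, so $q_{\alpha-3\beta}(\Delta)\ge-r$. Also $(\hat\nu-\nu)(\varphi)=O_P(n^{-1/2})=o_P(r)$. Substitute in (9) and let $\kappa\downarrow1$.

*Case (c).* We use the usual compactness argument for large deviations of Dirichlet posteriors; compare Ganesh and O'Connell (2000). Fix $r<\ell(c)$. Dominated convergence shows that $\rho$ is weakly continuous. Hence $C=\{\eta:\rho(\eta)\le r\}$ is compact, and $\mathrm{KL}(\nu,\eta)>c$ for every $\eta\in C$.

The Donsker–Varadhan formula states that
$$\mathrm{KL}(\nu,\eta)=\sup_{\psi\text{ continuous}}\{\nu(\psi)-\log\eta(e^\psi)\}.$$
For each $\eta\in C$, rescaling a suitable $e^\psi$ therefore gives a continuous $f>0$ with $\eta(f)<1$ and $\nu(\log f)>c$. Finitely many of the open sets $\{\eta':\eta'(f)<1\}$ cover $C$; call the corresponding functions $f_1,\dots,f_m$. By Lemma 1 and the strong law of large numbers, there is $c'>c$ such that, almost surely for large $n$,
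$$\mathbb P^*(\rho(\mathfrak D)\le r)\le\sum_{l=1}^m\exp\Big\{-\sum_i\log f_l(X_i)\Big\}\le e^{-nc'}.$$

In this regime $d\to\infty$ and $d=O(\sqrt n)$, so $n^{-1}\log(1/a)\to c$. Thus $B_a>r$ eventually, and $\liminf_nL\ge r$ almost surely. Letting $r\uparrow\ell(c)$ completes the proof. ∎
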